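\documentclass[a4paper,twoside,11pt]{article}
\usepackage{amsfonts, amssymb, amsmath, amsthm, mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\vb}{\vspace{3mm}}
\renewcommand{\baselinestretch}{1.1}

\title{The fluid equilibrium of peak-rate constrained\\ multipath routing: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider coordinated multipath routing of peak-rate
constrained elastic flows, in networks where routes have length one
and all flows share one strictly concave utility function. Lilienthal
and Mandjes showed that, under a stability condition and a
non-degeneracy condition, the fluid limit has exactly one equilibrium
point, and that a finite algorithm computes this point and its
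cluster levels. We give a short, self-contained proof of their
theorem. Existence follows from the monotonicity of the rate
allocation. A single chain of two inequalities then shows that every
equilibrium point is the output of the algorithm, which settles
uniqueness and the correctness of the algorithm together.
\end{abstract}

\section{Introduction}

Under {\it multipath routing} a flow draws bandwidth from several
resources at once. Flows and resources then organize themselves into
{\it clusters}, each of which behaves as one pooled resource. When
flows arrive and leave, the clusters determine how fast the flows
are served, and the numbers of flows in turn determine the clusters.
One would like to know whether this feedback has an equilibrium,
whether there is only one, and how to compute it.

Key and Massouli\'e \cite{KM} studied these questions for a fluid
model with both streaming and elastic traffic. For elastic flows that
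cannot exceed a given {\it peak rate}, Ayesta and Mandjes \cite{AM}
found the equilibrium point of a single node and of a linear network.
The multipath case, with routes of length one and a common utility
function, is due to Lilienthal and Mandjes \cite[Thm.~5.1]{LM}. They
assume stability, and exclude certain equalities between loads and
capacities. They conclude that the equilibrium point exists, is
unique, and is found, one cluster level at a time, by an explicit
algorithm. Remerova, Reed and Zwart \cite{RRZ} later treated general
networks by concave programming, but in a different model: their
flows are impatient, and the peak rates are constraints of the
utility maximization. Their argument inverts the function that gives
the equilibrium bandwidth of a class in terms of its rate. In the
model of \cite{LM} this function is constant below the peak rate. We
know of no proof of the theorem of \cite{LM} other than the original
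one.

\vb

The contribution of this paper is a short proof of that theorem, with
the same hypotheses and conclusions. The original proof has three
stages: the algorithm is well defined, its output is an equilibrium
point, and every equilibrium point is its output. It relies on a
second algorithm, for a fixed number of flows, and on six lemmas, one
of which uses the max-flow/min-cut theorem. We observe that the first
two stages can be dropped once an equilibrium point is known to
exist, and that existence is a quick consequence of monotonicity. The
equilibrium point comes with a routing, so there is no need to prove
that the computed rates are feasible, that a union of minimizing sets
is minimizing, or that the successive minima increase. What remains
is to compare one round of the algorithm with the lowest cluster
level, and this is done by the inequalities (\ref{chain}).

The ingredients that concern a fixed number of flows are known. The
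balance conditions (\ref{balance}), and the idea of reading off an
extremal set from a balanced assignment, appear in Hajek
\cite{Hajek}, with the roles of users and resources exchanged. The
decomposition into levels goes back to Megiddo \cite{Megiddo} and
Fujishige \cite{Fujishige}; see \cite{CX} for its history.
Monotonicity of $\alpha$-fair rates on polymatroids is in Shah and de
Veciana \cite{SV}, and our proof of monotonicity is a standard
comparison of two balanced assignments, cf.\ \cite[proof of
Prop.~6.2]{AS}. The fixed-point argument is that of Knaster and
Tarski \cite{Tarski}; in \cite{RRZ} monotonicity of a similar map is
used to prove convergence to equilibrium. Finally, the observation
(P) in our main proof is taken from \cite{LM}. All of these facts are
proved below in the form in which we use them.

\vb

The paper is organized as follows. {\it Section 2} describes the rate
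allocation and its clusters. {\it Section 3} proves monotonicity, and
recovers in passing the algorithm of \cite{LM} for a given number of
flows. {\it Section 4} states and proves the main theorem. The
appendix, which the main theorem does not need, shows how a level
splits into clusters.

\section{Definitions and preliminaries}

In this section the numbers of flows are fixed. We define the rate
allocation, and derive the two facts about its clusters that we will
need.

\subsection{Rate allocation}

A network consists of flow types $I=\{1,\ldots,N\}$ and a finite set
$J$ of resources with capacities $C_j>0$. Type $i$ may use the
resources in a nonempty set $J(i)\subseteq J$, each of which is a
route by itself. Resources that no type may use play no role and are
discarded. For $S\subseteq J$ we write $C(S)=\sum_{j\in S}C_j$, and
similarly for other sums, and we put
\[
I(S)=\{i\in I: J(i)\subseteq S\},\qquad
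J^{-1}(S)=\{i\in I: J(i)\cap S\neq\emptyset\}.
\]

A {\it routing} is an array of numbers $y_{ij}\geq 0$, zero for
$j\notin J(i)$, with $\sum_i y_{ij}\leq C_j$ for all $j$. We say that
$j$ {\it serves} $i$ if $y_{ij}>0$. If there are $n_i>0$ flows of
type $i$ (where $n_i$ need not be an integer), each of them gets the
rate $x_i=\sum_j y_{ij}/n_i$. A routing is {\it optimal} if it
maximizes $\sum_i n_iU(x_i)$. Here $U$ is strictly increasing and
strictly concave on $(0,\infty)$, and $U(0):=U(0+)$ may be $-\infty$.
Optimal routings exist by compactness, and by strict concavity they
all give the same rate vector $x(n)$.

Every optimal routing is {\it balanced}, meaning that for all $j\in J$
and $i,h\in I$
\begin{equation}
\label{balance}
\sum_{i'\in I} y_{i'j}=C_j,\qquad\mbox{and}\qquad
y_{ij}>0,\ j\in J(h)\ \Rightarrow\ x_i\leq x_h.
\end{equation}
Indeed, spare capacity at $j$ could be given to a type that may use
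it. If the implication failed, moving a small amount of the capacity
of $j$ from $i$ to $h$ would increase the total utility, by strict
concavity.

In a balanced routing every resource serves some type. Every type $h$
is served as well, since a resource in $J(h)$ serves some $i$, and
then $x_h\geq x_i>0$.

\subsection{Clusters and cuts}

Let $G$ be the bipartite graph on $I\cup J$ in which $i$ is joined to
the members of $J(i)$.

\begin{definition}
A nonempty set $S\subseteq J$ is \emph{connected}, written
$S\in\mathscr{C}(J)$, if $G$ induces a connected graph on
$J^{-1}(S)\cup S$. It is \emph{strongly connected}, written
$S\in\mathscr{SC}(J)$, if $G$ induces a connected graph on
$I(S)\cup S$.
\end{definition}

For any nonempty $S$, the components of the graph induced on
$I(S)\cup S$ split $S$ into strongly connected sets $S_1,\ldots,S_m$,
and split $I(S)$ into $I(S_1),\ldots,I(S_m)$. We call
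$S_1,\ldots,S_m$ the {\it parts} of $S$.

\begin{definition}
The \emph{clusters} of a balanced routing are the components $(A,S)$,
with $A\subseteq I$ and $S\subseteq J$, of the graph that joins each
resource to the types it serves.
\end{definition}

The clusters at a state $n$ are those of an optimal routing with the
largest possible support, which exists since an average of optimal
routings is optimal. These are the clusters of \cite{LM}. It is
immediate that a cluster $(A,S)$ satisfies
\begin{equation}
\label{cluster}
S\in\mathscr{C}(J),\qquad I(S)\subseteq A\subseteq J^{-1}(S),\qquad
\sum_{i\in A}n_ix_i=C(S).
\end{equation}
By (\ref{balance}), the types in a cluster have a common rate. The
union of all clusters with a given rate is a {\it cluster level}, and
levels are ordered by increasing rate. Throughout, $\xi=\min_i x_i$ is
the lowest rate and $(I_0,J_0)$ is the level with this rate.

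\begin{lemma}
\label{cut}
For a balanced routing the following holds.
\begin{enumerate}
\item For every $S\subseteq J$ we have
$\sum_{i\in I(S)}n_ix_i\leq C(S)$, with equality if and only if
$(I(S),S)$ is a union of clusters.
\item $I(J_0)=I_0$, and the inequality above is an equality for $J_0$
and for each of its parts.
\end{enumerate}
\end{lemma}

\begin{proof}
1.~The types in $I(S)$ are served by $S$ only. So the difference
between the two sides is the capacity that $S$ gives to types outside
$I(S)$.

2.~A type in $I(J_0)$ is served by $J_0$, so it lies in $I_0$.
Conversely, let $h\in I_0$ and $j\in J(h)$. Then $j$ serves some $i$
with $x_i\leq x_h=\xi$, so that $j\in J_0$. Hence $I(J_0)=I_0$, and
the inequality for $J_0$ is tight. It is the sum of the inequalities
for the parts of $J_0$, so these are tight too.
\end{proof}

\section{Rates for a fixed number of flows}

The one further property of $x(n)$ that we need is that adding flows
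never raises a rate. Inequalities between vectors are meant
coordinatewise.

\begin{lemma}
\label{monotone}
If $n,n'\in(0,\infty)^I$ and $n\leq n'$, then $x(n)\geq x(n')$.
\end{lemma}

\begin{proof}
Take optimal routings $y,y'$ with rates $x,x'$. Let
$A=\{i:x_i<x_i'\}$, and let $S$ be the set of resources that serve a
member of $A$ under $y'$. Under $y$ these resources serve members of
$A$ only: if $i\in A$, $y'_{ij}>0$ and $y_{hj}>0$, then
(\ref{balance}) gives $x_h\leq x_i<x_i'\leq x_h'$. Therefore
\[
\sum_{i\in A}n_i'x_i'\leq C(S)\leq\sum_{i\in A}n_ix_i.
\]
Since $n_ix_i<n_i'x_i'$ for all $i\in A$, the set $A$ is empty.
\end{proof}

To {\it remove} a pair $(I(S),S)$ from the network means to delete
these types and resources, and to replace each remaining $J(i)$ by
$J(i)\setminus S$. Types keep their labels, while $I(\cdot)$ and
$\mathscr{SC}(J)$ refer from then on to the reduced network. As a
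level is a union of clusters, we have:
\begin{itemize}
\item[(R)] After $(I_0,J_0)$ is removed, a balanced routing restricts
to a balanced routing of the reduced network, in which the remaining
rates and clusters are unchanged.
\end{itemize}

The next result is the algorithm of \cite[Thm.~3.1]{LM}. We will not
use it, but its proof shows the pattern of Section 4 in the simplest
case. Here and below, $c/0=+\infty$ for $c>0$.

\begin{theorem}
\label{static}
Let $n\in(0,\infty)^I$. For $k=1,2,\ldots$, until the network is
empty, let $J_k$ be the union of the sets $S\in\mathscr{SC}(J)$ that
minimize $C(S)/n(I(S))$, put $I_k=I(J_k)$, and remove $(I_k,J_k)$.
Then $(I_k,J_k)$ is the $k$-th cluster level at $n$, and its rate is
the $k$-th minimum.
\end{theorem}

\begin{proof}
By Lemma \ref{cut}.1,
$\xi\, n(I(S))\leq\sum_{i\in I(S)}n_ix_i\leq C(S)$, and the two ends
agree exactly when $(I(S),S)$ is a union of clusters of rate $\xi$.
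This requires $S\subseteq J_0$, and by Lemma \ref{cut}.2 it holds for
every part of $J_0$. So the first minimum is $\xi$ and
$(I_1,J_1)=(I_0,J_0)$. Now apply (R) and repeat.
\end{proof}

\section{The equilibrium point of the fluid limit}

We now let the numbers of flows vary. Flows of type $i$ arrive at
rate $\lambda_i>0$, have mean size $1/\mu_i$, and have peak rate
$r_i\in(0,\infty)$. The fluid limit is the system
\[
n_i'(t)=\lambda_i-\mu_i\,n_i(t)\min\{x_i(n(t)),r_i\},\qquad i\in I.
\]
With $\rho_i=\lambda_i/\mu_i>0$, its {\it equilibrium points} are the
solutions, necessarily positive, of
\begin{equation}
\label{equilibrium}
n_i\min\{x_i(n),r_i\}=\rho_i\qquad\forall i\in I.
\end{equation}
Type $i$ is {\it (peak-rate) constrained} if $x_i(n)>r_i$. We label
the types so that $r_1\leq\ldots\leq r_N$, and put $r_{N+1}=\infty$.

\begin{theorem}[Lilienthal and Mandjes]
\label{main}
In the network of Section 2, assume the stability condition
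\begin{equation}
\label{stability}
\rho(I(S))<C(S)\qquad\forall S\in\mathscr{SC}(J)
\end{equation}
and the non-degeneracy condition
\begin{equation}
\label{nondeg}
\rho(A)\neq C(S)\qquad\forall S\in\mathscr{C}(J),\
I(S)\subsetneq A\subseteq J^{-1}(S).
\end{equation}
Then the fluid limit has exactly one equilibrium point $\hat n$. The
following algorithm is well defined and computes it.

For $k=1,2,\ldots$, until the network is empty:
\begin{itemize}
\item Let $\hat x_k$ be the minimum, over $S\in\mathscr{SC}(J)$ and
$\ell\in\{1,\ldots,N\}$, of
\[
\Pi(S,\ell)=\frac{C(S)-\sum_{i\in I(S):\,i>\ell}\rho_i}
{\sum_{i\in I(S):\,i\leq\ell}\rho_i/r_i}.
\]
\item Let $J_k$ be the union of the sets $S$ that occur in a
minimizing pair, and put $I_k=I(J_k)$.
\item Let $\ell_k$ be the index with
$r_{\ell_k}<\hat x_k\leq r_{\ell_k+1}$.
\item For $i\in I_k$, put $\hat n_i=\rho_i/r_i$ if $i\leq\ell_k$, and
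$\hat n_i=\rho_i/\hat x_k$ otherwise.
\item Remove $(I_k,J_k)$.
\end{itemize}
Furthermore, $(I_k,J_k)$ is the $k$-th cluster level at $\hat n$, its
rate is $\hat x_k$, and a type $i\in I_k$ is constrained if and only
if $i\leq\ell_k$.
\end{theorem}

\begin{proof}
Summing over parts, we see that (\ref{stability}) holds for every
nonempty $S\subseteq J$. We prove two statements:
\begin{enumerate}
\item[(i)] There is an equilibrium point.
\item[(ii)] If $n$ is any equilibrium point, then the algorithm is
well defined and returns $n$, with its levels, rates and constrained
types.
\end{enumerate}
Since the algorithm makes no reference to $n$, (ii) includes
uniqueness.

\vb

(i) The equilibrium points are the fixed points of the map $T$ given
by
\[
T_i(n)=\frac{\rho_i}{\min\{x_i(n),r_i\}},
\]
which is nondecreasing by Lemma \ref{monotone}. Consider the box
$Q=\prod_i[\rho_i/r_i,\,\rho_i/r_1]$. For $n\in Q$, Lemma \ref{cut}.2
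and stability give
\[
\xi\,n(I_0)=C(J_0)>\rho(I_0)\geq r_1\,n(I_0).
\]
So all rates exceed $r_1$, and $T$ maps $Q$ into itself.

The set $M=\{n\in Q:n\leq T(n)\}$ contains the lowest corner of $Q$.
Let $m\in Q$ be its coordinatewise supremum. For $n\in M$ we have
$n\leq T(n)\leq T(m)$, and hence $m\leq T(m)$. Applying $T$ shows that
$T(m)\in M$, so $T(m)\leq m$. Thus $m$ is a fixed point.

\vb

(ii) Let $n$ be an equilibrium point and $x=x(n)$. Equation
(\ref{equilibrium}) can be written as
\begin{equation}
\label{bandwidth}
n_ix_i=\max\{\rho_i,\ x_i\rho_i/r_i\}.
\end{equation}
We first note:
\begin{itemize}
\item[(P)] Every cluster contains a constrained type.
\end{itemize}
Otherwise (\ref{cluster}) and (\ref{bandwidth}) give $\rho(A)=C(S)$
for some cluster $(A,S)$. This contradicts (\ref{stability}) if
$A=I(S)$, and (\ref{nondeg}) if not.

Now consider the first round of the algorithm. For every pair
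$(S,\ell)$,
\begin{equation}
\label{chain}
\sum_{i\in I(S):\,i>\ell}\rho_i
+\xi\sum_{i\in I(S):\,i\leq\ell}\frac{\rho_i}{r_i}
\ \leq\ \sum_{i\in I(S)}n_ix_i\ \leq\ C(S).
\end{equation}
The first inequality holds term by term, by (\ref{bandwidth}) and
$\xi\leq x_i$. The second is Lemma \ref{cut}.1. If either is strict,
then the numerator of $\Pi(S,\ell)$ is positive and $\Pi(S,\ell)>\xi$.

Suppose that both are tight. Then $(I(S),S)$ is a union of clusters,
and by (P) we can pick a constrained type $i$ in each of them. Its
term in the middle sum is $x_i\rho_i/r_i>\rho_i$, which equals its
term on the left only if $i\leq\ell$ and $x_i=\xi$. From $i\leq\ell$
we see that the denominator of $\Pi(S,\ell)$ is positive, so that
$\Pi(S,\ell)=\xi$. From $x_i=\xi$ we see that $S\subseteq J_0$.

The tight case occurs for every part $S$ of $J_0$. Indeed, $\xi>r_1$
by (P), so there is a unique $\ell$ with $r_\ell<\xi\leq r_{\ell+1}$,
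and a type $i\in I_0$ is constrained if and only if $i\leq\ell$. For
this $\ell$ the first inequality in (\ref{chain}) is tight by
(\ref{bandwidth}), because $I(S)\subseteq I_0$. The second is tight by
Lemma \ref{cut}.2.

It follows that $\hat x_1=\xi$, that $(I_1,J_1)=(I_0,J_0)$, and that
the constrained types in $I_1$ are those with $i\leq\ell_1$. By
(\ref{equilibrium}), $\hat n_i=n_i$ for all $i\in I_1$.

This analysis of the first round used only a balanced routing that
satisfies (\ref{bandwidth}) and (P). By (R), the reduced network
inherits such a routing. Each further round therefore returns the
next level of $n$ in the same way, and the algorithm stops after the
last level.
\end{proof}

\begin{remark}{\em
Condition (\ref{nondeg}) entered only through (P). In particular,
part (i) shows that stability alone guarantees an equilibrium point.
It does not guarantee uniqueness; see \cite[Remark~5.2]{LM}.}
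\end{remark}

\appendix

\section{Appendix: the clusters within a level}

The last sentence of \cite[Thm.~3.1]{LM} identifies the minimizing
pairs $(I(S),S)$ of Thm.\ \ref{static} with the clusters. In general
they are only unions of clusters. For example, let $J(1)=\{1\}$,
$J(2)=\{1,2\}$ and $n=C=(1,1)$. The only optimal routing has
$y_{11}=y_{22}=1$, so there are two clusters, yet $S=\{1,2\}$ is a
strongly connected minimizer. This does not affect Thm.\ \ref{main},
which concerns levels. The individual clusters can be recovered as
follows.

\begin{lemma}
In Thm.\ \ref{static}, two nodes of $I_k\cup J_k$ lie in the same
cluster if and only if they belong to the same pairs $(I(S),S)$, where
$S$ ranges over the minimizers of round $k$.
\end{lemma}

\begin{proof}
The minimizing pairs are unions of clusters, which gives one
direction. For the other, let $y$ be an optimal routing with the
largest support. In the network of round $k$, draw an arc $i\to j$ if
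$j\in J(i)$, and an arc $j\to i$ if $y_{ij}>0$. Let $(A,S)$ be the set
of nodes that can be reached from a given node of $I_k\cup J_k$. It
lies within this level, since $I_k=I(J_k)$, and it is a union of
clusters. We have $A\subseteq I(S)$ by construction, and equality
holds because each type in $I(S)$ is served by $S$. So $S$ is strongly
connected, and by the proof of Thm.\ \ref{static} it is a minimizer.

Two nodes that belong to the same minimizing pairs can therefore be
reached from each other, and lie on a closed walk. Add $\epsilon$ to
$y_{ij}$ for each step $i\to j$ of the walk, and subtract $\epsilon$
for each step $j\to i$. All row and column sums are preserved. For
small $\epsilon>0$ we thus obtain an optimal routing that is positive
on every edge of the walk. By the choice of $y$, the walk stays within
one cluster.
\end{proof}

\end{document}
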